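\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}

\title{Fisher Information under Mutual Information Constraints for General Score Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much Fisher information about $\theta\in\mathbb{R}^d$ can be retained when a sample $X\sim P_\theta$ passes through a channel with mutual information at most $R$. Barnes and \"Ozg\"ur bounded its trace by $2N^2R$ for scores that are sub-Gaussian with parameter $N$. We remove this assumption and determine the largest possible trace within a factor of two, for every regular model, every dimension and every $R$. The answer is governed by the mean-square distance from the score to the sub-Gaussian vectors. We use it to find the large-sample minimax risk of distributed Gaussian variance estimation, answering a question of Barnes, Han and \"Ozg\"ur. We then obtain the exact worst-case order of the trace under Orlicz tail conditions, and a bound with optimal leading constant for log-concave scores.
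\end{abstract}

\section{Introduction}

In this paper we ask how much of the Fisher information in a sample $X\sim P_\theta$ can survive in the output $Y$ of a channel, given a budget on the mutual information between $X$ and $Y$. Such a budget arises when samples are quantized, privatized or sent over noisy links. An upper bound on the surviving Fisher information gives a lower bound on the risk of every estimator through the van Trees inequality \cite{gill}.

Barnes and \"Ozg\"ur \cite{BO} proved that
\begin{equation}\label{eq:BO}
\Tr(I_Y(\theta))\le 2N^2I_\theta(X;Y)
\end{equation}
if the score is sub-Gaussian with parameter $N$ in every direction. Related bounds, also under a sub-Gaussian assumption, were found by Acharya et al.\ \cite{acharya}. The Fisher information approach has since been applied to multiple access channels \cite{air} and to other loss functions \cite{lq}. For $k$-bit messages, Barnes, Han and \"Ozg\"ur \cite{BHO} also treat heavier tails, and obtain a bound of order $k^2$ for sub-exponential scores. They leave open whether the resulting lower bound for estimating Gaussian variances has the right order. Inequality \eqref{eq:BO} does not apply to that model, and even where it applies it can be loose by an arbitrarily large factor.

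Our main result needs no tail assumption and is tight within a factor of two for each individual model. We split the score into a sub-Gaussian part and a remainder, bound the first by \eqref{eq:BO} and the second by its mean square, and optimize the split. It is easy to see that this gives an upper bound. The main point is the converse: for every model and budget, channels can achieve half of this bound.

We then pass to interactive protocols with $n$ nodes. For $d$ Gaussian variances and $k$ bits per node, with $\log d\lesssim k\le d$, we show that the large-sample minimax risk has order $d^2/(nk\log(ed/k))$, so the bound of \cite{BHO} is not order optimal. In the last section we consider two classes of scores with dependent coordinates. For sub-exponential scores, one nat of mutual information can carry Fisher information of order $\sqrt{d\log d}$ and no more, whereas a one-bit message carries only a constant. For log-concave scores, linear scaling holds up to a factor $\log(d/R)$ when the budget $R$ is small compared with $d$.

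\section{Preliminaries}

Let $\{P_\theta\}_{\theta\in\Theta}$ be a family of distributions on a standard Borel space, with $\Theta\subseteq\mathbb{R}^d$ open. A channel is a Markov kernel that does not vary with the parameter. Logarithms are natural, $I_\theta(X;Y)$ is the mutual information when $X\sim P_\theta$, and $I_Y(\theta)$ is the Fisher information matrix of $Y$.

Our only regularity condition is that the family is differentiable in quadratic mean. Its score $S=S_\theta(X)$ then has mean zero and finite variance. The output of any channel inherits this condition and has score $\E[S|Y]$ \cite{lecam}, so
\begin{equation}\label{eq:decomp}
\Tr(I_Y(\theta))=\E\|\E[S|Y]\|_2^2 .
\end{equation}
We use regularity only through \eqref{eq:decomp}, which is also the starting point of \cite{BO,BHO}.

The quantity we study is
$$F_\theta(R)=\sup\{\Tr(I_Y(\theta)) : I_\theta(X;Y)\le R\}.$$
By \eqref{eq:decomp}, $\Tr(I_X(\theta))-F_\theta(R)$ is the quadratic distortion-rate function of the score. The function $F_\theta$ is nondecreasing and vanishes at zero. It is concave, because choosing between two channels at random and revealing the choice averages both kinds of information. Quantizing $S$ finely shows that $F_\theta(R)\to\Tr(I_X(\theta))$ as $R\to\infty$.

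Let $\cH$ be the Hilbert space of $\mathbb{R}^d$-valued functions $A=A(X)$ with $\|A\|_\cH^2=\E\|A\|_2^2<\infty$. For $N\ge0$, let $\cG_N$ be the set of $A\in\cH$ that are sub-Gaussian with parameter $N$, meaning that
$$\E\, e^{\langle\lambda,A\rangle}\le e^{N^2\|\lambda\|_2^2/2}\qquad\text{for all }\lambda\in\mathbb{R}^d .$$
We define
$$\Delta_\theta(N)=\inf_{A\in\cG_N}\|S-A\|_\cH .$$
The set $\cG_N$ is closed by Fatou's lemma, so the hypothesis of \eqref{eq:BO} is exactly $\Delta_\theta(N)=0$. Also $\cG_0=\{0\}$, so $\Delta_\theta(0)^2=\Tr(I_X(\theta))$.

The letters $C$ and $c$ denote positive constants that depend only on their subscripts and may change from line to line.

\section{Two-Sided Fisher Information Bound}

This section contains our main result, which shows that $\Delta_\theta$ determines $F_\theta$ up to a factor of two.

\begin{thm}\label{thm1}
For every model that is differentiable in quadratic mean at $\theta$, and every $R>0$,
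\begin{equation}\label{eq:main}
\inf_{N\ge0}\left\{2N^2R+\Delta_\theta(N)^2\right\}\;\le\;F_\theta(R)\;\le\;\inf_{N\ge0}\left(N\sqrt{2R}+\Delta_\theta(N)\right)^2 .
\end{equation}
Moreover, for $N>0$, inequality \eqref{eq:BO} holds for all channels if and only if $\Delta_\theta(N)=0$.
\end{thm}

Note that the right side of \eqref{eq:main} is at most twice the left side. Choosing $N$ to be a sub-Gaussian parameter of the score, when there is one, recovers Theorem 1 of \cite{BO} with the same constant.

Note also that $F_\theta(R)$ can lie at either end of a gap of ratio two. First take a Gaussian location model with $I_X(\theta)=\mathrm{diag}(2R,1,\ldots,1)$ and $d\ge R^2+1$, and let $R\to\infty$. Each coordinate of an element of $\cG_N$ has variance at most $N^2$, so the best approximation shrinks the coordinates of $S$, and
$$\Delta_\theta(N)^2=(\sqrt{2R}-N)_+^2+(d-1)(1-N)_+^2 .$$
The right side of \eqref{eq:main} is therefore $(8+o(1))R$, compared with $4R^2$ from \eqref{eq:BO}. Treating the first coordinate separately in \eqref{eq:decomp} gives $F_\theta(R)\le4R$, so here the left side is asymptotically exact.

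Next take $X\sim\mathrm{Bern}(p)$ with its natural parameter, so that $S=X-p$. Let $R=H(X)$ and $p\to0$. Then $F_\theta(R)=p(1-p)$, and $S\in\cG_N$ for $2N^2=(1-2p)/\log\frac{1-p}{p}$ \cite{kearns}. Approximating $S$ by $S/2$ shows that the left side is at most $(\frac12+o(1))p$. Here the right side is asymptotically exact.

\begin{proof}
Fix $N>0$ for the moment. Throughout the proof, $U$ and $U_j$ denote $\mathbb{R}^d$-valued channel outputs for which
$$\mathsf{cost}(U)=\tfrac12\E\|U\|_2^2+N^2I_\theta(X;U)$$
is finite. We first show that for $A\in\cH$,
\begin{equation}\label{eq:dual}
A\in\cG_N\quad\Longleftrightarrow\quad\E\langle A,U\rangle\le\mathsf{cost}(U)\ \text{ for all }U .
\end{equation}
This is a form of the duality of Bobkov and G\"otze \cite{bobkov}. The forward direction is the argument of \cite{russo,xu}; see also \cite[Lemma 1]{khribch}. The reverse direction uses a channel with one rare output, as in \cite[Theorem 4]{PW}.

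If $A\in\cG_N$, then the exponential of $(\langle A(x),u\rangle-\frac12\|u\|_2^2)/N^2$ has mean at most one under the product of the laws of $X$ and $U$. The Donsker--Varadhan inequality then gives the right side of \eqref{eq:dual}.

Conversely, fix $\lambda\ne0$ and a bounded positive function $w=w(X)$ with $\E w=1$. Let $U=N^2\lambda$ with conditional probability $\varepsilon w(X)$, and $U=0$ otherwise. Then
$$I_\theta(X;U)=\E\left[\varepsilon w\log w+(1-\varepsilon w)\log\frac{1-\varepsilon w}{1-\varepsilon}\right]=\varepsilon\,\E[w\log w]+O(\varepsilon^2).$$
Dividing the inequality in \eqref{eq:dual} by $\varepsilon N^2$ and letting $\varepsilon\to0$,
$$\E[w\langle\lambda,A\rangle]-\E[w\log w]\le N^2\|\lambda\|_2^2/2 .$$
For $w$ proportional to $e^{\min\{\langle\lambda,A\rangle,t\}}$, the left side is at least $\log\E\,e^{\min\{\langle\lambda,A\rangle,t\}}$. Letting $t\to\infty$ proves \eqref{eq:dual}.

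For the upper bound in \eqref{eq:main}, suppose that $I_\theta(X;Y)\le R$ and $A\in\cG_N$. Applying \eqref{eq:dual} to $U=\E[A|Y]$ gives $\E\|\E[A|Y]\|_2^2\le2N^2R$, which also holds when $N=0$. By \eqref{eq:decomp}, the triangle inequality and Jensen's inequality,
$$\sqrt{\Tr(I_Y(\theta))}\le N\sqrt{2R}+\|S-A\|_\cH .$$
Taking the infimum over $A$ and $N$ proves the upper bound.

Next, completing the square in \eqref{eq:decomp} shows that every $U$ satisfies
\begin{equation}\label{eq:square}
\tfrac12\Tr(I_U(\theta))-N^2I_\theta(X;U)\ge\E\langle S,U\rangle-\mathsf{cost}(U).
\end{equation}
If \eqref{eq:BO} holds for all channels, the left side is nonpositive, and so $S\in\cG_N$ by \eqref{eq:dual}. With the upper bound, this proves the last claim of the theorem.

We turn to the lower bound. By concavity we can choose $N\ge0$ such that
\begin{equation}\label{eq:tangent}
F_\theta(r)-2N^2r\le F_\theta(R)-2N^2R\qquad\text{for all }r\ge0 .
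\end{equation}
It suffices to show that $F_\theta(R)-2N^2R\ge\Delta_\theta(N)^2$. If $N=0$ this follows by letting $r\to\infty$, so assume that $N>0$.

The idea is to add the outputs of many conditionally independent channels, in the spirit of Maurey's empirical method \cite{pisier}. Let $\cK$ be the set of pairs $(V,b)\in\cH\times\mathbb{R}$ for which there are finitely many $U_1,\ldots,U_m$ with
$$V=\sum_j\E[U_j|X],\qquad b\ge\sum_j\mathsf{cost}(U_j).$$
This set is closed under addition. Multiplying $U_j$ by an independent $\mathrm{Bern}(t)$ variable multiplies its conditional mean by $t$ and its cost by at most $t$. Hence $\cK$ is a convex cone. Define
$$J(V,b)=\E\langle S,V\rangle-\tfrac12\|V\|_\cH^2-b .$$
Given $(V,b)\in\cK$, draw the corresponding $U_j$ independently given $X$, and put $U=\sum_jU_j$. Then
$$\E[U|X]=V,\qquad\E\|U\|_2^2\le\|V\|_\cH^2+\sum_j\E\|U_j\|_2^2,\qquad I_\theta(X;U)\le\sum_jI_\theta(X;U_j).$$
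Thus $\E\langle S,U\rangle-\mathsf{cost}(U)\ge J(V,b)$. By \eqref{eq:square} and \eqref{eq:tangent},
\begin{equation}\label{eq:J}
2J(V,b)\le F_\theta(R)-2N^2R
\end{equation}
on $\cK$, and by continuity on its closure $\overline\cK$.

Since $b\ge0$ on $\overline\cK$, the set $\overline\cK\cap\{J\ge0\}$ is bounded. It is also nonempty, closed and convex, and hence weakly compact. The continuous concave function $J$ therefore attains its maximum over $\overline\cK$ at some $(V^*,b^*)$.

We perturb this maximizer in two ways. Adding $t\,(\E[U|X],\mathsf{cost}(U))$ and differentiating at $t=0^+$ gives
$$\E\langle S-V^*,U\rangle\le\mathsf{cost}(U)\qquad\text{for all }U .$$
By \eqref{eq:dual} we have $S-V^*\in\cG_N$, so $\|V^*\|_\cH\ge\Delta_\theta(N)$. Multiplying the maximizer by $t$ and differentiating at $t=1$ gives $\E\langle S,V^*\rangle-b^*=\|V^*\|_\cH^2$. Therefore
$$2J(V^*,b^*)=\|V^*\|_\cH^2\ge\Delta_\theta(N)^2,$$
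and \eqref{eq:J} completes the proof.
\end{proof}

\section{Distributed Statistical Estimation}

Now let $n$ nodes hold independent samples $X_1,\ldots,X_n\sim P_\theta$ and communicate through a public blackboard. At each of finitely many steps, the contents of the board determine which node speaks. That node appends a random message whose distribution depends only on its own sample and on the board. We write $\Pi$ for the final transcript. The reduction to a single sample used in \cite[Corollary 1]{BO} gives the following.

\begin{cor}\label{cor1}
If $I_\theta(X_1,\ldots,X_n;\Pi)\le nR$, then for every $N\ge0$,
$$\Tr(I_\Pi(\theta))\le nF_\theta(R)\le n\left(N\sqrt{2R}+\Delta_\theta(N)\right)^2 .$$
\end{cor}

Independent uses of one channel approach $nF_\theta(R)$, so Theorem \ref{thm1} also determines the optimum over protocols within a factor of two.

\begin{proof}
Conditioning on a new message changes only the speaker's factor in the posterior. By induction, the $X_i$ are independent given $\Pi$. Put $V_i=\E[S_\theta(X_i)|\Pi]$. For $i\ne j$ we get $\E\langle V_i,V_j\rangle=\E\langle S_\theta(X_i),S_\theta(X_j)\rangle=0$. By \eqref{eq:decomp},
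$$\Tr(I_\Pi(\theta))=\sum_i\E\|V_i\|_2^2\le\sum_iF_\theta(I_\theta(X_i;\Pi)).$$
Independence of the samples gives $\sum_iI_\theta(X_i;\Pi)\le nR$. Concavity of $F_\theta$ and Theorem \ref{thm1} finish the proof.
\end{proof}

For the rest of this section we specialize to the Gaussian variance model
\begin{equation}\label{eq:model}
P_\theta=\mathcal{N}\left(0,\mathrm{diag}(e^{\theta_1},\ldots,e^{\theta_d})\right).
\end{equation}
The coordinates of its score are independent copies of $\xi=(g^2-1)/2$, where $g\sim\mathcal{N}(0,1)$. They are not sub-Gaussian, but the upper bound in Theorem \ref{thm1} turns out to be asymptotically exact.

\begin{cor}\label{cor2}
In the model \eqref{eq:model}, $F_\theta(R)\le CR\log(ed/R)$ for $0<R\le d$. As $d/R\to\infty$,
$$F_\theta(R)=(1+o(1))\,R\log(d/R).$$
\end{cor}

\begin{proof}
Fix $a\in[\frac12,1)$ and $t\ge0$, and let $\zeta=\min\{\xi,t\}-\E\min\{\xi,t\}$. Then $-\frac12\le\zeta\le\min\{\xi,t\}+\frac12$. For $|\lambda|\le a$,
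$$\log\E e^{\lambda\zeta}\le\tfrac12\lambda^2\,\E[\zeta^2e^{a|\zeta|}]\le C_a\lambda^2 .$$
For $\lambda<-a$ we have $\lambda\zeta\le\lambda^2$. For $\lambda>a$, the inequality $\lambda-a\le\lambda^2/(4a)$ gives
$$\log\E e^{\lambda\zeta}\le(\lambda-a)(t+\tfrac12)+\log\E e^{a\zeta}\le\lambda^2\left(\frac{t}{4a}+C_a\right).$$
Applying this truncation to each coordinate of $S$ therefore gives an element of $\cG_N$ with $2N^2=t/a+C_a$. It follows that
$$\Delta_\theta(N)^2\le d\,\E(\xi-t)_+^2\le C_a\,de^{-at}.$$
With $L=\log(d/R)$ and $t=L/a$, Theorem \ref{thm1} yields $F_\theta(R)\le R(\sqrt L/a+C_a)^2$. Taking $a=\frac12$, and then $a$ close to one, proves both upper bounds.

For the lower bound, given $p\in(0,1)$, define $z>0$ and $\psi$ by
$$\mathbb{P}(|g|>z)=p,\qquad\psi(\delta)=\mathbb{P}(|g|>ze^{-\delta/2}).$$
If $\phi$ is the standard normal density, the tail bound $p\le2\phi(z)/z$ gives
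\begin{equation}\label{eq:mills}
\psi'(0)=z\phi(z)\ge pz^2/2 .
\end{equation}
Let $Y$ record which coordinates $j$ of the sample exceed $ze^{\theta_j/2}$ in absolute value, with the thresholds fixed at the point $\theta$ under consideration. Then $I_\theta(X;Y)=dh(p)$, where $h$ is the binary entropy, and
$$\Tr(I_Y(\theta))=\frac{d\,\psi'(0)^2}{p(1-p)}\ge dp\,(z^2/2)^2 .$$
Choose $p\le\frac12$ with $dh(p)=R$. As $d/R\to\infty$ we have $h(p)\sim p\log(1/p)$ and $z^2/2\sim\log(1/p)\sim L$. The right side is thus $(1+o(1))RL$.
\end{proof}

Let $\mathcal{M}_n(d,k)$ be the minimax value of $\E\|\hat\theta(\Pi)-\theta\|_2^2$ over $\theta\in[-1,1]^d$ in the model \eqref{eq:model}, when each node writes $k$ bits on the board.

\begin{cor}\label{cor3}
For $1\le k\le d$ and every $n$,
$$\mathcal{M}_n(d,k)\ge\frac{d^2}{Cnk\log(ed/k)+\pi^2d}.$$
If $\log_2(6d)\le k\le d$, the lower and upper limits of $n\mathcal{M}_n(d,k)$ as $n\to\infty$ are within universal constant factors of $d^2/(k\log(ed/k))$. If also $k/\log d\to\infty$ and $d/k\to\infty$, both limits equal
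$$(1+o(1))\,\frac{d^2}{(k\log2)\log(d/k)} .$$
\end{cor}

The lower bound in \cite[Corollary 6]{BHO} has order $\max\{d^2/(nk^2),d/n\}$. It is stated for the variances rather than their logarithms, which affects only constants on this parameter set. At $k=\lceil\sqrt d\,\rceil$ it is thus too small by a factor of order $\sqrt d/\log d$.

\begin{proof}
The van Trees inequality, in the form of \cite[eq.\ (8)]{BHO}, states that
$$\sup_{\theta\in[-1,1]^d}\E\|\hat\theta(\Pi)-\theta\|_2^2\ge\frac{d^2}{\sup_{\theta\in[-1,1]^d}\Tr(I_\Pi(\theta))+\pi^2d}.$$
All the lower bounds follow from Corollaries \ref{cor1} and \ref{cor2} with $R=k\log2$.

For the upper bounds, let $m$ be the largest integer in $[1,d]$ with $2(ed/m)^m\le2^k$. It exists because $2^k\ge6d$, and it satisfies $m<k$. By maximality,
\begin{equation}\label{eq:m}
(m+1)\log(ed/m)\ge(k-1)\log2 .
\end{equation}
Fix $\varepsilon\in(0,\frac12]$, put $p=(1-\varepsilon)m/d$, and define $z$ and $\psi$ as above. We describe a two-stage protocol. Until \eqref{eq:risk}, asymptotics refer to $n\to\infty$ and are uniform over $\theta\in[-1,1]^d$.

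The first $\lceil\sqrt n\,\rceil$ nodes are divided evenly among the coordinates. Each reports whether its assigned coordinate exceeds one in absolute value. The probability of this event is a smooth function of $\theta_j$ with positive derivative. By Hoeffding's inequality, inverting it gives an estimate $\tilde\theta$ with $\max_j|\tilde\theta_j-\theta_j|\le n^{-1/8}$, except with probability $o(1/n)$. We condition on a first stage for which this bound holds.

Each remaining node forms the set $E$ of coordinates $j$ at which its sample exceeds $ze^{\tilde\theta_j/2}$ in absolute value. It sends $E$ if $|E|\le m$, and an overflow symbol otherwise. There are at most $1+(ed/m)^m\le2^k$ possible messages.

Call a node usable for $j$ if $|E\setminus\{j\}|\le m-1$. Its message reveals whether it is usable and, if so, whether $j\in E$. The event $j\in E$ has probability $\psi(\theta_j-\tilde\theta_j)$ and is independent of usability. Usability has probability $\rho+o(1)$, where by the inequalities of Markov and Chebyshev,
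$$\rho=\mathbb{P}(\mathrm{Bin}(d-1,p)\le m-1)\ge\max\left\{\varepsilon,\;1-\frac{1}{\varepsilon^2m}\right\}.$$

Let $\hat p_j$ be the fraction of usable nodes with $j\in E$, and let $\hat\theta_j$ be $\tilde\theta_j+\psi^{-1}(\hat p_j)$ clipped to $[-1,1]$. Given the set of usable nodes, $\hat p_j$ is a binomial proportion. Except with probability $o(1/n)$, there are $(\rho+o(1))n$ usable nodes and $\hat p_j$ is within $n^{-1/4}$ of its mean. The exceptional events contribute $o(1/n)$ to the risk because the loss is bounded. The mean value theorem and \eqref{eq:mills} now give
\begin{equation}\label{eq:risk}
\limsup_{n\to\infty}n\mathcal{M}_n(d,k)\le\frac{d\,p(1-p)}{\rho\,\psi'(0)^2}\le\frac{d^2}{\rho(1-\varepsilon)\,m\,(z^2/2)^2}.
\end{equation}
By \eqref{eq:m} and $m<k$,
$$m\log^2(ed/m)\ge\frac{m}{m+1}(k-1)(\log2)\log(ed/k).$$
For $\varepsilon=\frac12$ we have $z^2/2\ge c\log(ed/m)$, which gives the stated order. If $k/\log d\to\infty$ and $d/k\to\infty$, then $m\to\infty$ by \eqref{eq:m}. For fixed $\varepsilon$ we then have $\rho\to1$ and $z^2/2\sim\log(ed/m)$. Letting $\varepsilon\to0$ gives the constant.
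\end{proof}

\section{Scores with Heavier Tails}

The proof of Corollary \ref{cor2} used independence of the coordinates. We now ask what remains true without it. First suppose only that, for some $0<\alpha\le2$,
\begin{equation}\label{eq:orlicz}
\left(\E|\langle u,S\rangle|^q\right)^{1/q}\le Kq^{1/\alpha}\qquad\text{for all unit vectors }u\text{ and all }q\ge2 .
\end{equation}
Up to constants depending on $\alpha$, this is the $\Psi_\alpha$ Orlicz condition used in \cite{BHO} for $\alpha\ge1$.

\begin{thm}\label{thm2}
Let $R>0$, and put $\Lambda=\log(e+d^{\alpha/2}/R)$ and $T=\sqrt{(d+\Lambda)\Lambda^{2/\alpha-1}}$. Under \eqref{eq:orlicz},
$$F_\theta(R)\le C_\alpha K^2\min\{d,\;RT^{2-\alpha}\}.$$
Conversely, for every $\alpha,K,d,R$, some model satisfies \eqref{eq:orlicz} at a point $\theta$ and has $F_\theta(R)\ge c_\alpha K^2\min\{d,RT^{2-\alpha}\}$.
\end{thm}

For $\alpha=2$ the order is $K^2\min\{d,R\}$, in agreement with \eqref{eq:BO}. For sub-exponential scores it is $K^2\min\{d,R\sqrt{\Lambda(d+\Lambda)}\}$. Thus for $1\le\alpha<2$, the dimension-free bound $CK^2k^{2/\alpha}$ of \cite[Theorem 2]{BHO} fails if the number of bits is replaced by the mutual information.

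The polynomial dependence on $d$ disappears under a geometric assumption. A law $\mu$ on $\mathbb{R}^d$ satisfies a Poincar\'e inequality with constant $\kappa$ if $\mathrm{Var}_\mu(f)\le\kappa\int\|\nabla f\|_2^2\,d\mu$ for all smooth square-integrable $f$.

\begin{thm}\label{thm3}
Suppose that the law of $S$ satisfies a Poincar\'e inequality with constant $\kappa$. Let $0<R\le d$ and $L=\log(d/R)$. Then
\begin{equation}\label{eq:poincare}
F_\theta(R)\le\kappa R\left(1+\sqrt{L/2}\right)^2 .
\end{equation}
If the law of $S$ is also log-concave and $L\ge2$, then
\begin{equation}\label{eq:logconcave}
F_\theta(R)\le\kappa R\left(\tfrac12\sqrt L+2\sqrt{\log L}+4\right)^2 .
\end{equation}
\end{thm}

As $d/R\to\infty$, the right side of \eqref{eq:logconcave} is $(\frac14+o(1))\kappa R\log(d/R)$, and the constant $\frac14$ is optimal. Indeed, let $X$ consist of two independent samples from \eqref{eq:model}. The coordinates of the score are independent centered standard exponentials, so its law is log-concave with $\kappa=4$ \cite[Ch.\ 4]{BGL}. Discarding one sample and using Corollary \ref{cor2} gives $F_\theta(R)\ge(1-o(1))R\log(d/R)$. We do not claim that the constant in \eqref{eq:poincare} is optimal.

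The recent proofs of the Kannan--Lov\'asz--Simonovits conjecture (see \cite{BKL,BK}) show that a log-concave law satisfies a Poincar\'e inequality with $\kappa$ at most a universal multiple of the largest eigenvalue of its covariance. Combining this with \eqref{eq:poincare}, and with $F_\theta(R)\le\Tr(I_X(\theta))$ for $R>d$, every log-concave score satisfies
$$F_\theta(R)\le C\,\|I_X(\theta)\|_{\mathrm{op}}\,R\log(e+d/R).$$
An earlier comparison of log-concave and Gaussian vectors with a logarithmic loss, for expected norms, is due to Eldan and Lehec \cite{eldan}.

\subsection{Proof of Theorem \ref{thm2}}

Rescaling the parameter rescales the score, so we may take $K=1$ for the upper bound. The bound $C_\alpha d$ follows from \eqref{eq:orlicz} with $q=2$.

Let $G\sim\mathcal{N}(0,I_d)$ be independent of $S$. Conditioning on $S$, and then on $G$, gives
$$\E|G_1|^q\;\E\|S\|_2^q=\E|\langle G,S\rangle|^q\le q^{q/\alpha}\,\E\|G\|_2^q .$$
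We have $(\E|G_1|^q)^{1/q}\ge c\sqrt q$ and $(\E\|G\|_2^q)^{1/q}\le C\sqrt{d+q}$. Taking $q=2\Lambda$, we find a level $t=C_\alpha T$ with $(\E\|S\|_2^q)^{1/q}\le t/e$. Hence
$$\E\left[\|S\|_2^2\,1_{\{\|S\|_2>t\}}\right]\le t^2e^{-2\Lambda}\le C_\alpha RT^{2-\alpha}.$$
The last step uses $T^\alpha\le2d^{\alpha/2}\Lambda\le2d^{\alpha/2}e^\Lambda$ and $e^{-\Lambda}\le R/d^{\alpha/2}$.

Let $S'=S\,1_{\{\|S\|_2\le t\}}$. For a unit vector $u$ we have $|\langle u,S'\rangle|\le t^{1-\alpha/2}|\langle u,S\rangle|^{\alpha/2}$. By \eqref{eq:orlicz} and Jensen's inequality,
$$\left(\E|\langle u,S'\rangle|^r\right)^{1/r}\le t^{1-\alpha/2}\sqrt r\qquad\text{for all }r\ge2 .$$
The moment characterization of sub-Gaussian variables \cite[Proposition 2.5.2]{vershynin} gives $S'-\E S'\in\cG_N$ with $N=Ct^{1-\alpha/2}$. Centering does not increase the mean square of $S-S'$, so $\Delta_\theta(N)^2\le C_\alpha RT^{2-\alpha}$. Theorem \ref{thm1} proves the upper bound.

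For the converse we use a small-bias sample space \cite{naor}. Put $\eta=e^{-T^\alpha}$ and draw a list of $M=\lceil2(d+1)/\eta^2\rceil$ independent uniform points of $\{-1,1\}^d$. By Hoeffding's inequality, the product of a given nonempty set of coordinates has average outside $[-\eta,\eta]$ with probability at most $2e^{-(d+1)}$. By a union bound, we can fix a list for which all these averages lie in $[-\eta,\eta]$.

Let $W$ be uniform on this list, $u$ a unit vector and $q$ an even integer. Expanding $\langle u,W\rangle^q$ into monomials, its mean differs from that for independent signs by at most $\eta\|u\|_1^q$. Khintchine's inequality and $\|u\|_1\le\sqrt d$ then give
$$\E\langle u,W\rangle^q\le\min\{q,d\}^{q/2}+\eta\,d^{q/2}.$$
Let $\sigma\in\{-1,0,1\}$ be symmetric and independent of $W$, with $\mathbb{P}(\sigma\ne0)=e^{-\Lambda}$. Let $P_0$ be the law of $X=\sigma TW/\sqrt d$. In the exponential family $P_\theta(x)\propto e^{\langle\theta,x\rangle}P_0(x)$, the score at zero is $X$. Since $T^2\min\{q,d\}/d\le(q+\Lambda)^{2/\alpha}$,
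$$\E\langle u,X\rangle^q\le e^{-\Lambda}(q+\Lambda)^{q/\alpha}+e^{-T^\alpha}T^q\le(e^q+1)(q/\alpha)^{q/\alpha},$$
where we used $e^{-x}x^r\le r^r$ twice. Rounding a general $q\ge2$ up to an even integer shows that \eqref{eq:orlicz} holds with $K=C_\alpha$. Other values of $K$ follow by rescaling.

In this model $\Tr(I_X(0))=e^{-\Lambda}T^2$. Since $T^\alpha\ge\max\{\Lambda,d^{\alpha/2}\}$,
$$H(X)\le e^{-\Lambda}\left(\Lambda+1+\log(2M)\right)\le C_\alpha e^{-\Lambda}T^\alpha .$$
The channel that reveals $X$ with probability $\min\{1,R/H(X)\}$ and otherwise erases it shows that
$$F_0(R)\ge\min\{e^{-\Lambda}T^2,\;c_\alpha RT^{2-\alpha}\}.$$
Finally, $e^{-\Lambda}\ge\frac14\min\{1,R/d^{\alpha/2}\}$ and $T^2\ge d$. Hence $e^{-\Lambda}T^2\ge\frac14\min\{d,RT^{2-\alpha}\}$, which completes the proof.

\subsection{Proof of Theorem \ref{thm3}}

We run a diffusion from the score and bound the motion of its conditional mean by the loss of mutual information, following the method of Otto and Villani \cite{otto}. For \eqref{eq:logconcave} we also track a matrix entropy, using a trace form of the Stroock--Varopoulos inequality.

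Fix a channel with $I_\theta(X;Y)\le R$. Let $Z=S+\sqrt\varepsilon\,G$, where $G$ is standard Gaussian and independent of $(X,Y)$. Then $\E[Z|Y]=\E[S|Y]$ and $I(Z;Y)\le R$. The law $\mu$ of $Z$ has a smooth positive density and Poincar\'e constant at most $\kappa+\varepsilon$, and it is log-concave if the law of $S$ is. By rescaling and then letting $\varepsilon\to0$, it suffices to bound $\Phi=\E\|\E[Z|Y]\|_2^2$ when $\mu$ satisfies a Poincar\'e inequality with constant one. In that case $\E\|Z\|_2^2\le d$.

We may assume that $Y$ takes finitely many values and that each $q_y(z)=\mathbb{P}(Y=y|Z=z)$ is bounded away from zero. To arrange this, replace $Y$ by a fine quantization of $\E[Z|Y]$, and with small probability replace the result by an independent copy. This changes $\Phi$ arbitrarily little and does not increase the mutual information.

Let $(Q_s)_{s\ge0}$ be the self-adjoint Markov semigroup of the Dirichlet form $\int\|\nabla f\|_2^2\,d\mu$. We use the following facts from \cite[Chs.\ 3 and 4]{BGL}. The Poincar\'e inequality implies that $Q_s$ multiplies both the variance and the Dirichlet form of any function by at most $e^{-2s}$. If $\mu$ is log-concave, then also
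\begin{equation}\label{eq:BE}
\|\nabla Q_sf\|_2\le Q_s\|\nabla f\|_2,\qquad2s\|\nabla Q_sf\|_2^2\le Q_s(f^2),
\end{equation}
for Lipschitz and for bounded $f$, respectively. For $s>0$ the functions $q_{y,s}=Q_sq_y$ lie in the domain of the generator and stay between fixed positive constants. This justifies the differentiations and integrations by parts below.

Put $v_y=\E[Z|Y=y]$, and define
$$f_s=\sum_yv_y\,q_{y,s},\qquad\gamma(s)=\int\langle f_s(z),z\rangle\,d\mu,\qquad j(s)=\sum_y\int\frac{\|\nabla q_{y,s}\|_2^2}{q_{y,s}}\,d\mu .$$
The nonnegative quantity $\sum_y\int q_{y,s}\log\frac{q_{y,s}}{\mathbb{P}(Y=y)}\,d\mu$ starts at $I(Z;Y)$ and has derivative $-j(s)$. Hence $\int_0^\infty j(s)\,ds\le R$. We have $\gamma(0)=\Phi$, and by the Cauchy--Schwarz inequality,
$$-\gamma'(s)=\sum_y\int\langle v_y,\nabla q_{y,s}\rangle\,d\mu\le\sqrt{\Phi\,j(s)} .$$
Integrating gives the first of the two bounds
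\begin{equation}\label{eq:two}
\Phi-\gamma(s)\le\sqrt{\Phi Rs},\qquad\gamma(s)\le e^{-s}\sqrt{\Phi d}.
\end{equation}
For the second, move $Q_s$ onto the mean-zero function $z$ and use $\int\|f_0\|_2^2\,d\mu\le\Phi$. Adding the two bounds at $s=L/2$ proves \eqref{eq:poincare}.

Now let $\mu$ be log-concave and $L\ge2$. We may assume that $\Phi\ge R$. Define the matrices
$$M_s=\sum_yv_yv_y^\top q_{y,s},\qquad W_s=M_s^{-1/2}Df_s,$$
where $Df_s=\sum_yv_y\nabla q_{y,s}^\top$ is the Jacobian of $f_s$. Functions of $M_s$ are taken on the span of the $v_y$, where $M_s$ is uniformly positive definite, and are extended by zero. Note that $\int\Tr(M_s)\,d\mu=\Phi$. Writing $\|\cdot\|_F$ for the Frobenius norm, we claim that
\begin{equation}\label{eq:W}
\int\|W_s\|_F^2\,d\mu\le j(s),\qquad\|W_s\|_{\mathrm{op}}^2\le\frac1{2s}.
\end{equation}
The matrix with columns $M_s^{-1/2}v_y\sqrt{q_{y,s}}$ is a contraction, and $W_s$ is its product with the matrix with rows $\nabla q_{y,s}^\top/\sqrt{q_{y,s}}$. This proves the first bound. The second holds because \eqref{eq:BE} gives $2s\|(Df_s)^\top u\|_2^2\le Q_s(\langle u,f_0\rangle^2)\le u^\top M_su$ for all $u$.

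For a constant $b>0$, let
$$a(x)=\sqrt{\frac{bx}{b+x}},\qquad\chi(x)=x\log\left(1+\frac bx\right),\qquad\chi(0)=0 .$$
Direct calculation gives
\begin{equation}\label{eq:scalar}
0\le\sqrt x-a(x)\le\frac{x}{\sqrt b},\qquad4a'(x)^2=\frac{b^3}{x(b+x)^3}\le\frac{b^2}{x(b+x)^2}=-\chi''(x).
\end{equation}
Put $A_s=a(M_s)$, $B_s=\int A_s\,d\mu$ and $\nu(s)=\int\|A_s-B_s\|_F^2\,d\mu$.

In an eigenbasis of $M_s$ with eigenvalues $x_i$, the $(i,l)$ entry of $\partial_k\,\varphi(M_s)$ is the $(i,l)$ entry of $\partial_kM_s$ times the average of $\varphi'$ between $x_i$ and $x_l$ \cite[Theorem V.3.3]{bhatia}. Apply this to $\varphi=\chi'$ and $\varphi=a$. By \eqref{eq:scalar} and Jensen's inequality, the average of $-\chi''$ is at least four times the squared average of $a'$. Therefore
\begin{align*}
\frac{d}{ds}\int\Tr(\chi(M_s))\,d\mu&=-\sum_k\int\Tr\left(\partial_k[\chi'(M_s)]\,\partial_kM_s\right)d\mu\\
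&\ge4\sum_k\int\|\partial_kA_s\|_F^2\,d\mu\ \ge\ 4\nu(s).
\end{align*}
The last step is the Poincar\'e inequality for each entry of $A_s$. Since $\chi$ is nonnegative and concave, $0\le\int\Tr(\chi(M_s))\,d\mu\le d\chi(\Phi/d)$. Using $\Phi\ge R$, we conclude that
\begin{equation}\label{eq:nu}
\int_0^\infty\nu(s)\,ds\le\frac\Phi4\log\left(1+be^L\right).
\end{equation}

Fix $\ell>0$, and let $\tau$ be the Jacobian of the function obtained by applying $Q_\ell$ to the identity map. By \eqref{eq:BE} and the decay of the Dirichlet form,
$$\|\tau\|_{\mathrm{op}}\le1,\qquad\int\|\tau^\top u\|_2^2\,d\mu\le e^{-2\ell}\|u\|_2^2\quad\text{for all }u .$$
Self-adjointness of $Q_\ell$ gives
$$-\gamma'(s+\ell)=\int\Tr(\tau^\top Df_s)\,d\mu=\int\Tr\left(\tau^\top M_s^{1/2}W_s\right)d\mu .$$
Split $M_s^{1/2}$ as $(A_s-B_s)+B_s+(M_s^{1/2}-A_s)$. Jensen's inequality gives $\|B_s\|_F^2\le\Phi$. By \eqref{eq:scalar}, the third matrix is positive semidefinite with trace at most $\Tr(M_s)/\sqrt b$. We use the first bound of \eqref{eq:W} for the first two terms and the second bound for the third, and obtain
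$$-\gamma'(s+\ell)\le\sqrt{\nu(s)j(s)}+e^{-\ell}\sqrt{\Phi\,j(s)}+\frac{\Phi}{\sqrt{2sb}} .$$

Integrate over $0<s<L/2$, using \eqref{eq:nu} and the Cauchy--Schwarz inequality. Then add the bounds on $\Phi-\gamma(\ell)$ and $\gamma(\ell+L/2)$ from \eqref{eq:two}. After division by $\sqrt{\Phi R}$, the result is
$$\sqrt{\frac\Phi R}\le\frac12\sqrt{\log(1+be^L)}+e^{-\ell}\sqrt{\frac L2}+\sqrt{\frac\Phi R}\sqrt{\frac Lb}+\sqrt\ell+1 .$$
Choose $b=L^2$ and $\ell=\frac12\log L$. For $L\ge2$ we have $\log(1+be^L)\le L+3\log L$, and \eqref{eq:poincare} gives $\sqrt{\Phi/R}\le\sqrt{2L}$. The right side is therefore at most $\frac12\sqrt L+2\sqrt{\log L}+4$, which proves \eqref{eq:logconcave}.

\end{document}
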